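\documentclass{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{fact}{Fact}
\newtheorem{lemma}[fact]{Lemma}
\newtheorem{theorem}[fact]{Theorem}

\title{Short Proofs for Ray Searching with Probabilistic Detection and Randomized Contract Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits two theorems of Angelopoulos (IJCAI 2015). The first concerns a robot that searches $m$ rays for a target at distance at least $1$, and detects it at each visit independently, with known probability $p$. It states that some exponential strategy has competitive ratio at most $1+8m/p^2$. We give a proof of a few lines, with an explicit base and no auxiliary lemma, which yields the stronger bound $1+8m/p$. This answers a question left open in that work. The second theorem gives the acceleration ratio of a randomized exponential schedule of contract algorithms for $n$ problems on one processor, interrupted after every problem is sure to have a completed contract. We derive the exact ratio from a single integral.
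\end{abstract}

\section{Introduction}
\label{sec:introduction}

In this paper we simplify the analysis of two problems that involve both exponential strategies and chance. In the first, a searcher looks for a target on $m$ concurrent rays, using a sensor that works only with probability $p$. In the second, a processor runs contract algorithms of random lengths for $n$ problems, until it is stopped at an unknown time and asked about one of them. Both were studied by Angelopoulos~\cite{further}, whose results we cite by their numbers in the arXiv version.

Ray searching with a reliable sensor is well understood: exponential strategies are optimal, and their competitive ratio is linear in $m$~\cite{gal:minimax,yates:plane}. Probabilistic detection on the line was proposed by Gal~\cite{gal:book}, and geometric trajectories for it were optimized by Alpern and Gal~\cite[Section~8.6.2]{searchgames}. For a single ray, Bonato, Georgiou, MacRury and Pra{\l}at~\cite{halfline} found the best monotone strategy, whose ratio is of order $1/p$, and improved on it by non-monotone ones. For general $m$, the only analysis we know of is Theorem~2 of~\cite{further}, which gives the ratio $1+8m/p^2$. The conclusion of~\cite{further} asks whether order $m/p$ is attainable, and conjectures that cyclic strategies cannot beat order $m/p^2$.

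Contract scheduling goes back to Russell and Zilberstein~\cite{RZ}. Its relation to ray searching was identified in~\cite{steins}, and the optimal deterministic acceleration ratios were established in full generality in~\cite{contracts}. Theorem~10 of~\cite{further} gives the acceleration ratio of a randomized schedule modeled on the search strategy of Kao, Reif and Tate~\cite{krt}. For $n=1$ and bi-infinite schedules, Zaakour {\em et al.}~\cite{harnessing} recently showed that this schedule, with the best base, is optimal.

\smallskip
\noindent
{\bf Contribution of this paper} \
The work~\cite{further} covers several settings and does not single out one theorem. We take as its main result Theorem~2, which is its first theorem and the subject of its first open question. We also reprove Theorem~10, the result on which~\cite{harnessing} builds. The remaining theorems of~\cite{further} are not treated here. Our proofs rely on no earlier result.

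\noindent
{\em Probabilistic detection:} \
For independent detections with known probability $p$, and targets at distance at least $1$, we show that the base $1+p/(2m)$ gives competitive ratio at most $1+8m/p$ (Theorem~\ref{thm:search}). This implies Theorem~2 of~\cite{further} for all $m$ and $p$, answers the open question, and refutes the conjecture. The original proof rearranges a double sum of tail probabilities, and defines the base through a root of a transcendental function, which requires a separate lemma. Neither step is needed.

\noindent
{\em Randomized scheduling:} \
For interruptions that occur once the first round of contracts is sure to have ended, we obtain the exact acceleration ratio (Theorem~\ref{thm:schedule}). The original proof locates the interrupted contract, splits into two cases, and evaluates conditional expectations in a separate lemma. We instead merge the two random choices of the schedule into one uniform variable.

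\smallskip
The two proofs follow the same plan. The time spent by an exponential strategy is proportional, up to an additive constant, to the length of its current step. It thus suffices to compute the mean of one random power of the base. The exponent is geometrically distributed in searching, and uniformly distributed in scheduling.

\section{Preliminaries}
\label{sec:preliminaries}

\noindent
{\em Ray searching.} A unit-speed searcher starts at the common origin of rays $0,\ldots,m-1$. A strategy is a trajectory that turns or changes ray only finitely often in bounded time. Each visit to the target reveals it with known probability $p\in(0,1]$, independently of all other visits. The {\em cost} $C$ is the time of the first detection, and the {\em competitive ratio} is
\[
\alpha=\sup \frac{\mathbb E[C]}{d},
\]
where the supremum is over all targets at distance $d\geq 1$ from the origin. This normalization is standard, and is implicit in~\cite{further}; without a lower bound on $d$, no strategy has finite ratio for $m\geq 2$. In iteration $i=0,1,\ldots$, the {\em exponential strategy with base} $b>1$ walks to distance $b^i$ on ray $i \bmod m$ and returns to the origin. It is {\em cyclic}, meaning that it takes the rays in round-robin order.

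\smallskip
\noindent
{\em Contract scheduling.} One processor executes a sequence of {\em contracts}, each of which has a prescribed length and belongs to one of the problems $0,\ldots,n-1$. Let $\ell_{q,t}$ be the greatest length of a contract for problem $q$ that has ended by time $t$. The {\em acceleration ratio} of a randomized schedule is
\[
\beta=\sup_{q,\ t\geq t_0}\frac{t}{\mathbb E[\ell_{q,t}]},
\]
where $t_0$ is the earliest time by which every problem is sure to have a completed contract. Excluding earlier interruptions is the usual convention, and the proof in~\cite{further} relies on it as well.

\section{Search with probabilistic detection}
\label{sec:probabilistic}

We first record a lower bound, which serves only as a benchmark and is not used in the proof of the main theorem. Lemma~1 of~\cite{further} states the bound $m/(2p)$; averaging over a uniformly placed target gives twice as much.

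\begin{lemma}
\label{lemma:lower}
With detection probability $p$, no strategy on $m$ rays has competitive ratio below $m/p$.
\end{lemma}
\begin{proof}
Let $D>1$, and place the target uniformly among the points at distance between $1$ and $D$, a set of total length $M=m(D-1)$. The searcher has unit speed, so the expected number of visits to the target by time $t$ is at most $t/M$. By the union bound, $\Pr(C\leq t)\leq pt/M$. The mean distance of the target is $(D+1)/2$, hence
\[
\alpha\,\frac{D+1}{2}\ \geq\ \mathbb E[C]\ \geq\ \int_0^{M/p}\Bigl(1-\frac{pt}{M}\Bigr)\,dt\ =\ \frac{m(D-1)}{2p}.
\]
Now let $D\to\infty$.
\end{proof}

The following is the main theorem.

\begin{theorem}
\label{thm:search}
For all $m\geq 1$ and $p\in(0,1]$, the exponential strategy with base $b=1+\frac{p}{2m}$ has competitive ratio at most $1+8\frac{m}{p}$, and therefore at most $1+8\frac{m}{p^2}$.
\end{theorem}
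\begin{proof}
Fix a target at distance $d\geq 1$, and let $j$ be the first iteration that reaches it. Then $b^{j-m}<d$, because either $j<m$, or iteration $j-m$ explored the same ray and fell short.

The searcher arrives at the target on its way out in iterations $j,\,j+m,\,j+2m,\ldots$ Let the $K$-th of these arrivals be the first successful one, so that $\Pr(K=k)=p(1-p)^{k-1}$ for $k\geq1$. Visits on the way back can only reduce the cost. Hence
\begin{equation}
C\ \leq\ d+2\sum_{i=0}^{j+(K-1)m-1}b^i\ \leq\ d+\frac{2\,b^{j-m}\,b^{mK}}{b-1}\ \leq\ d\Bigl(1+\frac{4m}{p}\,b^{mK}\Bigr).
\label{eq:cost}
\end{equation}
Bernoulli's inequality gives $b^{-m}\geq 1-m(b-1)=1-p/2$, and so
\begin{equation}
\mathbb E[b^{mK}]\ \leq\ \sum_{k=1}^{\infty}\frac{p(1-p)^{k-1}}{(1-p/2)^k}\ =\ \frac{p}{(1-p/2)-(1-p)}\ =\ 2.
\label{eq:moment}
\end{equation}
Taking expectations in~\eqref{eq:cost} yields $\mathbb E[C]\leq d\,(1+8m/p)$.
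\end{proof}

By Lemma~\ref{lemma:lower} and Theorem~\ref{thm:search}, the optimal competitive ratio is $\Theta(m/p)$, uniformly in $m$ and $p$, and a cyclic strategy attains this order.

The idea of counting only outward visits, and the first inequality in~\eqref{eq:cost}, come from~\cite{further}. The proofs differ from that point on. With $\lambda=b^m(1-p)<1$, the rearrangement in~\cite{further} leads to the estimate
\[
\alpha\leq 1+\frac{2}{b-1}\cdot\frac{b^m}{1-\lambda}.
\]
In our argument the place of the last fraction is taken by $\mathbb E[b^{mK}]=pb^m/(1-\lambda)$. Omitting the rearrangement is therefore also what saves the factor $1/p$.

\section{Randomized scheduling of contract algorithms}
\label{sec:randomized}

We now turn to the randomized schedule of~\cite{further}. Given $b>1$, it draws a uniform permutation $\pi$ of the problems and, independently, a uniform $\varepsilon\in[0,1)$. Contract $i=0,1,\ldots$ has length $b^{i+\varepsilon}$ and belongs to problem $\pi(i\bmod n)$. The contracts run without idle time, so $t_0=b+b^2+\cdots+b^n$.

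We use the fact that a uniform shift of the exponents makes the logarithmic rounding error uniform at every scale. This device is well known from online bidding; see, e.g., Chrobak, Kenyon, Noga and Young~\cite{bidding}. What we add is that, for a fixed problem, $\pi$ and $\varepsilon$ together act as one such shift, and that a two-sided estimate absorbs the effect of the start of the schedule.

\begin{theorem}
\label{thm:schedule}
For all $n\geq1$ and $b>1$, and interruptions $t\geq t_0$, the randomized schedule has acceleration ratio exactly
\[
\beta_r(n,b)=n\,\frac{b^{n+1}\ln b}{(b^n-1)(b-1)}.
\]
\end{theorem}
\begin{proof}
Fix a problem $q$. Its contracts have lengths $b^{u+jn}$, $j=0,1,\ldots$, where $u=\pi^{-1}(q)+\varepsilon$ is uniform in $[0,n)$. For $y>0$, let $g(y)$ be the result of rounding $y$ down to the set $\{b^{u+jn}: j\in\mathbb Z\}$. Then $g(y)=yb^{-w}$, where $w=(\log_b y-u)\bmod n$ is again uniform in $[0,n)$. Thus
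\begin{equation}
\mathbb E[g(y)]=cy,\qquad\mbox{where } c=\frac1n\int_0^n b^{-w}\,dw=\frac{1-b^{-n}}{n\ln b}.
\label{eq:rounding}
\end{equation}

Fix $t\geq t_0$, and put $L=t(b-1)/b$. A contract of length $x$ ends at time $(bx-b^{\varepsilon})/(b-1)$, so it has ended by time $t$ if and only if $x\leq L+b^{\varepsilon-1}$. Since $0<b^{\varepsilon-1}<1$, we obtain
\[
g(L)\ \leq\ \ell_{q,t}\ \leq\ g(L+1).
\]
The left inequality holds even if $g(L)$ has index $j<0$, for then $g(L)$ is less than the length of the first contract for $q$, which has ended by time $t_0$. By~\eqref{eq:rounding}, $cL\leq\mathbb E[\ell_{q,t}]\leq c(L+1)$. Hence $t/\mathbb E[\ell_{q,t}]$ is at most $\frac{b}{(b-1)c}=\beta_r(n,b)$, and tends to this value as $t\to\infty$.
\end{proof}

\subsection{Evaluation of the schedule}
\label{subsec:evaluation}

In~\cite{further}, the base $1+1/n$ is used to obtain a ratio asymptotic to $\frac{\mathrm e}{\mathrm e-1}(n+1)$. A larger base does better for large $n$. For $b=(n+1)^{1/n}$, Theorem~\ref{thm:schedule} and the inequality $\ln b\leq b-1$ give
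\[
\beta_r(n,b)=(n+1)\,\frac{b\ln b}{b-1}\leq (n+1)^{1+1/n}=n+O(\log n).
\]
The leading term is optimal: every schedule satisfies $\sum_q\ell_{q,t}\leq t$, so some problem has $\mathbb E[\ell_{q,t}]\leq t/n$.

\section{Conclusion}
\label{sec:conclusion}

We reduced each of two theorems of~\cite{further} to the mean of one random power of the base. For search with probabilistic detection, the shorter argument also gives the correct order $m/p$. We did not optimize the constant $8$, and we do not determine the exact competitive ratio. The results of~\cite{halfline} for a single ray suggest that doing so will require non-monotone trajectories.

\end{document}
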